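# Slack and Scattered Vacancies Make Distance-Optimal Multi-Agent Path Finding Tractable on Wide Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a dense group of labeled agents on a grid can be routed so that every agent takes a shortest path. We use the standard parallel model, in which agents may wait and fully occupied cycles may rotate. Geft and Halperin proved that deciding whether such a plan exists is NP-hard. We show that one exists, and can be found in polynomial time, under three conditions.

First, the map is a union of aligned tiles of side at least $2K$. Second, every agent is *$K$-loose*, which on an obstacle-free grid means that it must travel at least $2K$ rows and $2K$ columns. Third, the empty vertices are scattered, in either of two ways. If the starts, and likewise the targets, form connected clusters of bounded size, then a constant $K$ suffices. If each agent of an arbitrary instance is deleted independently with a fixed probability $\varepsilon>0$, then $K=O(\log^{3/2}|V|)$ suffices with high probability. Both settings allow densities arbitrarily close to 1. Without looseness, both are NP-hard even on obstacle-free grids, the second under randomized reductions.

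For $n$ uniformly random agents on an obstacle-free square grid, at any fixed density below 1, we show that with high probability the optimum exceeds the sum of the individual distances by $\Theta(\sqrt n)$. A polynomial-time algorithm attains this order.

## 1 Introduction

In multi-agent path finding (MAPF), agents on a graph must reach individual targets without colliding. When the objective is total distance, the natural benchmark is $d^*$, the sum of the agents' individual distances. A plan of cost $d^*$ is optimal for all agents at once.

Geft and Halperin [9] showed that deciding whether $d^*$ is attainable is NP-hard on three-row grids with obstacles. Their stated aim was to locate the source of the difficulty and so guide the search for positive results. They pointed to two features of their construction: paths overlap heavily, and they cross many starts and targets of other agents. Yu [16] had earlier pointed to traffic in opposite directions. All three features abound in a dense crowd. We show that broad classes of dense instances nevertheless admit plans of cost $d^*$.

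**Previous work.** Minimizing distance is NP-hard for the generalized 15-puzzle [13] and for parallel motion on planar graphs [16]. Abrahamsen et al. [1] proved that coordination along prescribed paths is NP-hard even when the paths are straight grid segments.

The problem is fixed-parameter tractable (FPT) in the number $n$ of agents on rectangular grids [8], graphs of bounded treewidth [5], and discretized simple polygons [6]. These algorithms are efficient only for few agents. For dense grids, Demaine et al. [7] approximate the makespan within a constant factor. Yu [17] obtains a constant factor for total distance on typical instances, even at full occupancy. Guo and Yu [10] obtain small makespan factors for random instances at densities up to $1/2$.

| Work | Instances | Total distance | Time |
|---|---|---|---|
| [8] | rectangular grids | optimal | FPT in $n$ |
| [5] | all graphs | OPT $+\,O(n^5)$ | FPT in $n$ |
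| [17] | random, rectangular grids | $O(\mathrm{OPT})$ | polynomial |
| Corollary 1 | wide grids, loose agents, clustered or thinned | $d^*$ (optimal) | polynomial |
| Theorem 3 | random, square grids, fixed density below 1 | $d^*+O(\sqrt n)$ | polynomial |

*Table 1. Guarantees for total distance. Ours hold with high probability for random and thinned instances.*

**Contribution.** Our main algorithm gives every $K$-loose agent a shortest path, and every other agent a detour of at most $8K$. It works on $K$-wide maps, which include every grid map magnified by a factor of $2K$, in two settings.

- In the worst-case setting, connected clusters of starts and of targets have bounded size, and $K$ is a constant (Theorem 1).
- In the smoothed setting, in the spirit of Spielman and Teng [14], an adversary chooses the instance and may fill every vertex. Each agent is then deleted with a fixed probability, and $K=O(\log^{3/2}|V|)$ (Theorem 2).

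For uniformly random instances of fixed density below 1 on obstacle-free square grids, we determine the order of $\mathrm{OPT}-d^*$. The resulting approximation ratio is $1+O(1/n)$ (Theorem 3). Finally, we show that neither setting is tractable without looseness (Theorem 4).

Routing is easy once the agents are parked off a network of free roads, as in well-formed infrastructures [3]. Our difficulty is to create the roads inside a crowd when no agent may take a single step backward. We do so by pushing agents along fixed staircases, and a conservation argument shows that nobody is pushed far.

**Organization.** Section 2 gives definitions. Section 3 opens the streets, and Section 4 uses them to prove Theorems 1 and 2. Section 5 treats random instances, and Section 6 proves hardness.

## 2 Terminology

A *grid graph* $G=(V,E)$ is a finite connected induced subgraph of $\mathbb Z^2$. We write $N=|V|$ and $d$ for distance in $G$. An instance $M$ has $n$ agents. Agent $r$ has a start $s(r)$ and a target $t(r)$, called its *terminals*. Starts are distinct, and so are targets.

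In one time step, each agent waits or crosses an edge. Two agents may not share a vertex or cross the same edge in opposite directions. The *cost* of a plan is the total number of edge crossings. The *detour* of $r$ is its number of crossings minus $d(s(r),t(r))$. We put $d^*(M)=\sum_r d(s(r),t(r))$.

**Wide maps.** $G$ is *$K$-wide* if each axis can be partitioned into intervals of at least $2K$ integers so that $V$ is a union of *tiles*, that is, products of two such intervals. The partitions can be read off from the runs of identical rows and columns.

**Loose agents.** A *heading* is a vector $\sigma\in\{-1,1\}^2$. Its *forward moves* are $(\sigma_1,0)$ and $(0,\sigma_2)$. It is *admissible* at $v$ if
$$Q(v,\sigma)=\{v+(i\sigma_1,j\sigma_2):0\le i,j\le K\}\subseteq V .$$
In a $K$-wide graph every vertex has an admissible heading. An agent with start $s$ and target $t$ is *$K$-loose* if there are admissible headings $\sigma$ at $s$ and $\tau$ at $t$ with
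$$d(s+K\sigma,\;t+K\tau)=d(s,t)-4K .$$
In words, some shortest path begins by crossing an obstacle-free square from corner to corner and ends by crossing another. The squares may be full of other agents. On an obstacle-free grid, an agent with displacement $(\Delta x,\Delta y)$ is $K$-loose exactly when $|\Delta x|,|\Delta y|\ge 2K$.

**Scattered vacancies.** An instance is *$k$-clustered* if every component of the subgraph induced by the starts has at most $k$ vertices, and the same holds for the targets. This allows density $1-O(1/\sqrt k)$. The *$\varepsilon$-thinning* $M_\varepsilon$ is obtained by deleting each agent of $M$ independently with probability $\varepsilon$.

**Remark: rotations.** As in the parallel model of [9], agents may rotate along a fully occupied cycle. Our positive results need this. Place four agents on a $2\times2$ square, each with a distant target beyond the diagonally opposite vertex. All their shortest paths begin inside the square. Without a rotation, the first agent to move makes a detour.

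## 3 Opening Streets in a Crowd

We treat the two settings together, using the parameters

- $\delta=\frac1{2(2k+1)^2}$ and $\lambda=0$ for $k$-clustered instances;
- $\delta=\varepsilon/2$ and $\lambda=4\ln N$ for $\varepsilon$-thinned instances.

Let $D=\lceil\max(D_0,16\lambda/\delta)\rceil$, where $D_0\ge\max(160,1/\delta)$ depends only on $\delta$ and is fixed in Lemma 2. Take integers
$$L\ge 200D/\delta,\qquad \Lambda=1+\lceil2\sqrt L\rceil,\qquad \Gamma=\lceil40/\delta\rceil,\qquad K\ge4\Lambda\Gamma L. \tag{1}$$
The least possible $K$ is a constant in the first setting and $O(\log^{3/2}N)$ in the second.

Let $G$ be $K$-wide. Give each agent admissible headings $\sigma$ at its start and $\tau$ at its target, witnessing looseness if the agent is loose. We choose them by a fixed rule that ignores the other agents, so they do not depend on the thinning.

**The layout.** Split each interval of the two partitions into *pieces* of between $L+4$ and $(1+\delta/20)L+4$ integers. This is possible by (1). Continue the pieces beyond the map. A *block* is a product of two pieces, and blocks are indexed by $\mathbb Z^2$ in the natural way.

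In a piece $[x_0,x_1]$, the coordinates $x_0$, $x_0+2$ and $x_1$ are *road coordinates*, $x_0+1$ is a *bay coordinate*, and the rest are *lot coordinates*. A vertex is

- a *road vertex* if it has a road coordinate, and a *junction* if it has two;
- a *lot vertex* if it has two lot coordinates;
- a *bay* if it has one bay coordinate and one lot coordinate.

The lot vertices of a block form a rectangle, its *lot*, with sides between $L$ and $(1+\delta/20)L$. The lot is surrounded by a *ring* of road vertices of the same block. Each block has at least $2L$ bays, and each bay lies between two opposite road vertices of its block.

All vertices outside the lots are *street vertices*. They form horizontal and vertical bands of width 4. The *depth* of a vertex is its distance in $\mathbb Z^2$ from these bands.

**Pushes.** An agent with heading $\sigma$ at $(x,y)$ *points to* $(x+\sigma_1,y)$ if $x+y$ is even, and to $(x,y+\sigma_2)$ if $x+y$ is odd. An agent that follows its pointer traces a fixed diagonal *staircase* of forward moves. Horizontal edges are used only from their even endpoint, and vertical edges only from their odd endpoint. Hence two agents never point at each other. This orientation is known in statistical physics as the L-lattice.

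To *push* from an occupied vertex $v_0$, follow the pointers $v_0,v_1,\dots$ until some $v_j$ is empty or repeats an earlier vertex. In the first case, advance all agents on the path by one step. In the second, rotate the cycle, which has length at least 4. Either way the step is legal, and we say that the push *visits* $v_0,\dots,v_j$. Chains of pushes are a standard device in MAPF; see, e.g., [15].

The procedure CLEAR repeats the following. While some street vertex is occupied and no agent has made $D$ moves, push from the first occupied street vertex in a fixed order. CLEAR stays inside $V$ and makes at most $nD$ pushes.

Let $X$ be the set of lot vertices that CLEAR visits. A lot vertex is never vacated, and it is occupied once it has been visited. So the lot vertices that gain an agent are exactly the initially empty vertices of $X$.

For a center $u\in V$, define the weight
$$w(v)=\exp\big(-\delta\|v-u\|_1/(2D)\big).$$
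Over $D$ steps the weight changes by a factor of at most $e^{\delta/2}\le2$. Let $T(h)$ be the weight of the vertices of $X$ of depth greater than $h$, and let $F(h)$ be the weight of the initially empty ones among them. Then $A(h)=T(h)-T(h+1)$ is the weight of the vertices of $X$ of depth exactly $h+1$. Put $H=\lfloor D/20\rfloor$.

**Lemma 1.** *For all $u\in V$ and $0\le h\le H$,*
$$F(h)\ge\delta T(h)-A(h)-\lambda. \tag{2}$$
*In the thinned setting this holds with probability at least $1-N^{-2}$.*

*Proof.* Consider the clustered setting. Let $v\in X$ have depth greater than $h$. Trace a push that visits $v$ backward from $v$ for up to $k$ steps. The push began at depth 0, so either we meet a vertex of depth exactly $h+1$, or we see $k+1$ distinct vertices of greater depth. In the latter case one of them was initially empty. Charge $v$ to the vertex found. Each vertex receives at most $(2k+1)^2$ charges, each of at most twice its own weight, since $k\le D$. Hence $\delta T(h)\le F(h)+A(h)$.

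In the thinned setting, reveal the initial state of all street vertices at once, and that of a lot vertex when it is first visited. CLEAR depends only on what has been revealed. Each newly revealed lot vertex is therefore empty with conditional probability at least $\varepsilon$. For $0\le z\le1$,
$$e^{\delta z}\big(1-\varepsilon(1-e^{-z})\big)\le e^{\delta z-\varepsilon z/2}=1 .$$
So for fixed $u$ and $h$, the quantity $\exp(\delta T(h)-F(h))$, evaluated on the vertices revealed so far, is a supermartingale starting at 1. By Markov's inequality, $\delta T(h)-F(h)>\lambda$ has probability at most $N^{-4}$. There are at most $N^2$ pairs $(u,h)$. ∎

Lemma 1 says that pushes can spread only by filling empty vertices. The next proof shows that each staircase can supply only a few agents to fill them.

**Lemma 2.** *If (2) holds for all $u$ and $h\le H$, then CLEAR empties the streets. Every agent makes fewer than $D$ moves, and no vertex of depth greater than $2D$ is visited.*

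*Proof.* Fix $u$ and $h\le H$. The vertices of depth at most $h$ form bands of width $2h+4$, and parallel bands are at least $L-2h\ge0.9D$ apart. A staircase has two vertices in each row and each column. So any $D$ consecutive vertices of a staircase meet at most one band in each direction, and

> (∗) at most $8h+16\le D/2$ of them have depth at most $h$.

Let $w_h(v)=w(v)$ if $v$ has depth greater than $h$, and $w_h(v)=0$ otherwise. Let $e(r)$ be the position of $r$ when CLEAR stops. Then
$$F(h)=\sum_r\big(w_h(e(r))-w_h(s(r))\big).$$
Agents that do not move, or that end at depth at most $h$, contribute at most 0. A moved agent that starts and ends at depth greater than $h$ contributes at most $\frac\delta2w(e(r))$. These endpoints are distinct vertices of $X$, so such agents contribute at most $\frac\delta2T(h)$ in total.

The remaining agents start at depth at most $h$ and end deeper. Let $I(h)$ be the total weight of their endpoints. Together with (2), we obtain
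$$\tfrac\delta2T(h)\le I(h)+A(h)+\lambda. \tag{3}$$

First take $h=0$. The agents counted by $I(0)$ have distinct starts of depth 0. So $I(0)+A(0)$ is at most twice the weight of all vertices of depth at most 1. These vertices form bands of width 6 with spacing at least $D$, and summing geometric series bounds their weight by $O(D/\delta^2)$. Since $\lambda\le\delta D/16$, there is an absolute constant $c$ with
$$T(0)\le cD/\delta^3. \tag{4}$$

For general $h$, charge each agent counted by $I(h)$ to the first vertex $v$ of depth $h+1$ on its path. This vertex is in $X$. The vertex $v$ and the heading determine the staircase, and by (∗) the agent started at most $8h+16$ steps before $v$. Thus $v$ is charged at most $32(h+2)$ times, and $I(h)\le64(h+2)A(h)$. By (3),
$$\tfrac\delta2T(h)\le65(h+2)\big(T(h)-T(h+1)\big)+\lambda. \tag{5}$$

We claim that $T(H)<D/4$. Otherwise $T(h)\ge D/4\ge4\lambda/\delta$ for all $h\le H$, and (5) gives
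$$T(h+1)\le\Big(1-\frac{\delta}{260(h+2)}\Big)T(h).$$
Multiplying these inequalities and using (4),
$$T(H)\le\frac{cD}{\delta^3}\Big(\frac2{H+2}\Big)^{\delta/260}.$$
For a sufficiently large $D_0=(1/\delta)^{O(1/\delta)}$ this is less than $D/4$, a contradiction. The claim therefore holds for every center $u$.

Suppose an agent made $D$ moves, and take its start as $u$. By (∗), its path contains at least $D/2$ vertices of $X$ of depth greater than $H$. Each has weight at least $1/2$, contradicting the claim. So CLEAR stopped because the streets were empty.

Finally, suppose a push visited a vertex $u$ of depth greater than $2D$. The $D$ vertices before $u$ on that push would give $T(H)\ge D/2$, again a contradiction. ∎

## 4 Shortest Paths for Loose Agents

After CLEAR, the agents in each lot are still tangled. We first sort them into queues and then transport them one at a time.

We need a bound on the loads of the lots. Initially, at least a $\delta$ fraction of each lot is empty. In the clustered setting, this holds because any $k+1$ consecutive vertices of a row include an empty one. In the thinned setting, Chernoff's bound gives failure probability at most $e^{-\varepsilon L^2/8}\le N^{-3}$ per lot. By Lemma 2, CLEAR adds at most $9DL$ agents to a lot. Afterwards each lot holds at most
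$$(1-\delta)(1+\delta/20)^2L^2+9DL\le(1-0.8\delta)L^2 \tag{6}$$
agents. Put $\ell=\lceil(1-\delta/4)L\rceil$.

The second part of the next lemma is a version of the Hanan grid property [11].

**Lemma 3.**

*(a) Suppose the blocks of two road vertices differ in both indices, and the rectangle the vertices span lies in $V$. Then they are joined by a road path that is monotone in both coordinates.*

*(b) Any two junctions of $G$ are joined by a shortest path of $G$ that consists of road vertices.*

*Proof.* (a) The rectangle contains a block corner, which is a junction. From either vertex, follow its road to the junction's row or column, and then continue to the junction.

(b) Choose $\theta\in(0,1)$ uniformly. Round each coordinate $x$ between consecutive road coordinates $x'<x''$ down to $x'$ if $x<x'+\theta(x''-x')$, and up to $x''$ otherwise. This fixes the junctions and maps every vertex to a junction of its own block. An edge between $x'$ and $x''$ becomes a road segment of length $x''-x'$ with probability $1/(x''-x')$, and a single vertex otherwise. So a shortest path becomes a road walk of the same expected length. ∎

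A configuration is *sorted* if all agents are in lots, and agents that share a row of a lot have the same $\sigma_1$.

**Lemma 4.** *Assume the conclusion of Lemma 2 and the bound (6). In polynomial time we can assign each agent $r$ a lot $\beta(r)$ such that:*

1. *the block of $\beta(r)$ lies in $Q(s(r),\sigma)$, where $\sigma$ is the heading of $r$;*
2. *each lot is assigned at most $\ell(\ell-6)$ agents;*
3. *every sorted configuration that places each $r$ in $\beta(r)$ can be reached by forward moves, which can be computed in polynomial time.*

*Proof.* Group the blocks into *classes* by their index modulo $\Lambda$ in both coordinates. An agent with heading $\sigma$ that is now in block $b$ is *allowed* the lots of the blocks
$$b+\Lambda(i\sigma_1,j\sigma_2),\qquad1\le i,j\le\Gamma .$$
These blocks are in the class of $b$. They lie in the agent's square, because $D+2L(\Lambda\Gamma+1)\le K$.

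*The assignment.* We check Hall's condition within one class, viewed as a copy of $\mathbb Z^2$. Let $S$ be a set of agents and $U$ the set of their allowed lots. The current lot of every agent of $S$ belongs to $U^+=U+\{-1,0,1\}^2$.

The set $U$ is a union of $\Gamma\times\Gamma$ squares, so each of its maximal horizontal runs has length at least $\Gamma$. Extending these runs by one at both ends multiplies the size by at most $1+2/\Gamma$. The same then applies vertically. By (6) and (1),
$$|S|\le(1-0.8\delta)L^2(1+2/\Gamma)^2|U|\le(1-0.6\delta)L^2|U|\le\ell(\ell-6)|U| .$$
So a bipartite matching yields $\beta$ with properties 1 and 2.

*The motion.* Fix a sorted configuration consistent with $\beta$. We handle the classes one at a time. We first empty all lots of the class and then refill them.

To empty the lot of block $b$, push repeatedly from any of its occupied vertices. The ring is empty, so a push either stays inside the lot or puts exactly one agent on the ring. Each agent can make only $O(L)$ forward moves inside the lot, so the lot becomes empty after polynomially many pushes.

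Whenever an agent reaches the ring, drive it at once to a free bay in one of the blocks
$$b+(i\sigma_1,j\sigma_2),\qquad1\le i,j<\Lambda .$$
It uses Lemma 3(a) and enters the bay from the road vertex behind it. Only four lots of the class send agents to these blocks. Since $(\Lambda-1)^2L\ge4L^2$, even $L$ bays per block suffice.

Now refill the lots of the class. In each row, begin with the agent whose prescribed position is farthest ahead. It leaves its bay by a forward move and drives to the ring vertex at the rear end of its row. Lemma 3(a) applies, since its lot lies beyond its bay's block in both coordinates. It then moves along the row to its position. At the end, all bays are free again. ∎

**The plan.** Apply CLEAR and Lemma 4 to the start configuration with the headings $\sigma$, obtaining $\beta$. Apply them separately to the target configuration with the headings $\tau$, obtaining $\beta'$. A legal motion remains legal when reversed. So it suffices to get from *some* sorted configuration for $(\sigma,\beta)$ to *some* sorted configuration for $(\tau,\beta')$.

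Choose the first so that every nonempty row of a lot holds exactly $\ell$ agents, except for at most two rows per lot that hold fewer. Transport the agents one at a time, by the following rules.

- *Departure.* A lot empties one row before it starts another. The foremost agent $r$ of that row drives forward to the ring, and then to the ring's corner $p$ in direction $\sigma$.
- *Travel.* Let $q$ be the corner of the ring of $\beta'(r)$ in direction $\tau$. The agent takes a shortest path from $p$ to $q$ along the roads, by Lemma 3(b).
- *Arrival.* A lot keeps at most one open row for each value of $\tau_1$, and opens an empty row when needed. The agent follows the ring from $q$ to its open row and drives along that row as far as it can inside the lot. The row closes when it holds $\ell$ agents.
- *Order.* After an arrival, the next agent departs from the same lot if one is still waiting there. Otherwise it departs from any lot.

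We check that an empty row is always available. While a lot has waiting agents, each arrival there is immediately followed by a departure. Once it has none, it holds at most its final load. So just before an arrival it holds at most $\ell(\ell-6)$ agents. At most five of its nonempty rows hold fewer than $\ell$ agents: two initial rows, the row being emptied, and two open rows. Hence at most $\ell-1<L$ rows are in use.

**Theorem 1.** *For every $k$ there is a constant $K_0$ such that the following holds for all $K\ge K_0$. Given a $k$-clustered instance on a $K$-wide grid graph, we can compute in polynomial time a plan in which every $K$-loose agent takes a shortest path and every other agent has a detour of at most $8K$.*

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds. Let $M$ be any instance on a $K$-wide grid graph, where $K\ge C\log^{3/2}N$. With probability at least $1-1/N$, a polynomial-time algorithm given $M_\varepsilon$ computes a plan for it with the guarantees of Theorem 1.*

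*Proof of both theorems.* Take the least $L$ allowed by (1) and use the plan above. In the thinned setting, Lemma 1 or the load bound fails, for the starts or the targets, with probability at most $4N^{-2}\le1/N$.

Consider an agent with start $s$ and target $t$. It goes from $s$ to $p\in Q(s,\sigma)$ by forward moves for $\sigma$. It then takes a shortest path to $q\in Q(t,\tau)$. The rest of its walk, read backward, consists of forward moves for $\tau$. By the triangle inequality through the far corners of the two squares, its walk has length
$$\|p-s\|_1+d(p,q)+\|q-t\|_1\le4K+d(s+K\sigma,\;t+K\tau).$$
The right side equals $d(s,t)$ for a loose agent, and is always at most $d(s,t)+8K$. ∎

**Corollary 1.** *In the setting of Theorem 1, or of Theorem 2 with probability at least $1-1/N$, suppose all agents are $K$-loose. Then the optimal cost is $d^*$, and an optimal plan can be computed in polynomial time.*

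## 5 Random Instances

Fix $0<\rho<1$. A *random instance* has $n=\lfloor\rho m^2\rfloor$ agents on the obstacle-free $m\times m$ grid. Its start and target configurations are uniform and independent. Throughout this section, "w.h.p." means with probability tending to 1 as $m\to\infty$, and constants may depend on $\rho$.

A few agents now have nearly horizontal or nearly vertical displacements. Charging each of them $8K$ would lose logarithmic factors, so we give them lanes of their own.

**Theorem 3.** *W.h.p., a random instance has optimal cost $d^*+\Theta(\sqrt n)$, and a randomized polynomial-time algorithm finds a plan of cost $d^*+O(\sqrt n)$.*

Since $d^*=\Theta(m^3)$ w.h.p., the approximation ratio is $1+O(1/n)$.

*Proof. Lower bound.* We count linear conflicts in the sense of Hansson et al. [12]. Call an agent *eastbound* if its start is in the left half of a row and its target is in the right half of the same row. Define *westbound* symmetrically. If a row has one agent of each kind, one of the two must leave the row, which is a detour.

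Fix one or two rows, and consider the numbers of eastbound and westbound agents in each. A joint factorial moment of total order $j$ equals
$$(1+o(1))\,n^j(m/2)^{2j}/m^{4j}\longrightarrow(\rho/4)^j .$$
So these numbers converge to independent Poisson variables with mean $\rho/4$. By Chebyshev's inequality, w.h.p. $\big((1-e^{-\rho/4})^2+o(1)\big)m$ rows force a detour.

*Reduction to thinning.* Put $\varepsilon=(1-\rho)/2$. Add random dummy agents to obtain a fully occupied instance $M^\circ$, which is a uniform permutation. Draw $n'\sim\mathrm{Bin}(m^2,1-\varepsilon)$. W.h.p. $n'\ge n$, and we keep the real agents together with $n'-n$ random dummies. Up to an event of probability $o(1)$, the result is distributed as $M^\circ_\varepsilon$. It suffices to route it with total detour $O(m)$.

Take $L=D^4$ and $K=4\Lambda\Gamma L$, both polylogarithmic in $m$. Classify the agents of $M^\circ$ before thinning. An agent is *tight* if $|\Delta x|<2K$ or $|\Delta y|<2K$. A tight agent is *exceptional* if both inequalities hold, or if one of its terminals is within distance $K$ of a terminal of another tight agent. The expected number of exceptional agents is
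$$O\big(K^2+(Km)^2K^2/m^2\big)=O(K^4).$$
We treat loose and exceptional agents as in Section 4. W.h.p. their total detour is $o(m)$.

Call the other tight agents *special*. We describe those with $|\Delta y|<2K\le|\Delta x|$. The rest are handled with the axes exchanged.

*Clearing.* Give a special agent $\sigma_1=-\tau_1=\operatorname{sign}\Delta x$. If $|\Delta y|\ge3D$, put $\sigma_2=-\tau_2=\operatorname{sign}\Delta y$. Otherwise point $\sigma_2$ and $\tau_2$ toward the farther horizontal boundary. CLEAR needs room for only $D$ moves, so Lemmas 1 and 2 apply. Let $s'$ and $t'$ be the agent's positions after the two runs of CLEAR. After either run, a lot contains at most one special agent.

*Parking.* Put $g=\lceil8/\delta\rceil$. Call a coordinate *express* if it is a multiple of $g$ and both it and its two neighbors are lot coordinates. Any $g+2$ consecutive coordinates include an express coordinate or a road coordinate.

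Leave the special agents out of $\beta$. While emptying a lot in Lemma 4, we may exchange the roles of even and odd vertices before any push. Make this choice so that the special agent always points horizontally. It then reaches the ring in the row of $s'$.

If that row is express, move the agent one row along the ring, toward the row of $t'$ if the two rows differ. Then park it in the nearest bay ahead in its row, which we reserve for it in advance. Do the same on the target side. All reserved bays are distinct, and each block has at most one, so the proof of Lemma 4 is unaffected.

*Travel.* Each lot has at least $\ell$ rows and $\ell$ columns that are not express. We may therefore choose the first sorted configuration so that all express rows and columns of the grid are empty.

Before the main transport, move the special agents one at a time between their two bays. Each follows a road column, then an express row or road row, and then another road column. It uses a row between its two bays if there is one, and a nearest one otherwise.

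Its horizontal motion is monotone throughout the plan. Its vertical motion from $s'$ to $t'$ is monotone if their rows differ by at least $g+3$. Otherwise that motion has length $O(g)$.

*Cost.* For large $m$, a special agent with $|\Delta y|\ge3D$ has no detour. Two kinds remain.

- Some terminal has depth at most $2D$. The expected number of such agents with $|\Delta y|<3D$ is $O(mD^2/L)$, and each has detour $O(D)$. Their expected total detour is $O(m/D)=o(m)$.
- Both terminals have depth greater than $2D$. Then $s'=s$ and $t'=t$ by Lemma 2. The detour is $O(g)$, and it is zero unless $|\Delta y|<g+3$.

Let $Y$ count the agents of $M^\circ$ with $|\Delta y|<g+3$. Then $\mathbb EY=\Theta(m)$ and $\mathbb E[Y(Y-1)]\le(\mathbb EY)^2N/(N-1)$. By Chebyshev's inequality, $Y=O(m)$ w.h.p. The total detour is therefore $O(m)$ w.h.p. ∎

## 6 Hardness Without Slack

We now show that open space and scattered vacancies do not suffice by themselves. We reduce from Planar Monotone Rectilinear 3-SAT, which is NP-complete [4].

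In this problem each clause has at most three literals, all positive or all negative. The formula comes with a crossing-free drawing. Variables are disjoint intervals on a horizontal line. Clauses are horizontal segments, above the line if positive and below it if negative, joined to their variables by vertical *legs*. By sliding legs within each interval, we may assume that its negative legs lie to the left of its positive legs.

As in [1, 9], we use starts and targets to force an order on events. A *hopper* is an agent whose target is directly above or below its start. In a plan without detours, a hopper moves exactly once, so:

> (†) If another agent visits the start of a hopper $h$ and later the target of a hopper $h'$, then $h$ moves strictly before $h'$.

Each variable has an agent that goes from row 0 at the left end of its interval to row 1 at the right end. We describe the positive side. The negative side is built symmetrically under $y\mapsto1-y$.

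Each leg $e$ has two hoppers. The hopper $p_e$ moves from row 1 to row 2. Slightly to its right, $q_e$ moves from row 2 to row 1. For a clause with legs $e_1,\dots,e_j$ from left to right, we add a *wire* from $q_{e_i}$ to $p_{e_{i+1}}$ for each $i$, with indices modulo $j$. We call $e_i$ the *predecessor* of $e_{i+1}$.

The wires trace the outlines of the clauses, so their horizontal spans are nested or disjoint. Give each wire a top row $z\ge2$ that is higher than those of all wires nested in it.

A wire from $q$ to $p$ has hoppers $h_1=q,h_2,\dots,h_{2z-2}=p$, whose columns run monotonically from $q$ to $p$. The first $z-1$ are close to $q$ and move down, from rows $2,\dots,z$ respectively. The others are close to $p$ and move up, into rows $z,\dots,2$ respectively.

Thus $s(h_i)$ and $t(h_{i+1})$ share a row. In that row we add a *runner* $r_i$, which starts just before $s(h_i)$ and ends just after $t(h_{i+1})$. By the choice of top rows, the runners' segments are disjoint and contain no further terminals.

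We stretch the drawing so that terminals of different agents lie in different, nonadjacent columns. The result is an instance of polynomial size on an obstacle-free grid.

**Lemma 5.** *This instance has a plan without detours if and only if the formula is satisfiable. In that case it has one that moves a single agent at a time.*

*Proof.* Consider a plan without detours. Set a variable to false if its agent passes all its positive legs in row 1. Otherwise the agent passes all its negative legs in row 0, and we set the variable to true.

Suppose all variables of a positive clause are false. By (†), each $p_{e_i}$ moves before $q_{e_i}$. By (†) applied along a wire, $q_{e_i}$ moves before $p_{e_{i+1}}$. These inequalities form a cycle, which is impossible. Negative clauses are symmetric.

Conversely, take a satisfying assignment. Agents of false variables step up at once, and agents of true variables step up last. The two sides are then independent, so consider the positive side. Call a leg $e$ *pending* if its variable is false and the variable's agent has not yet passed $t(q_e)$. Apply the following operations as long as possible.

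- If $e$ is not pending and the wire leaving $q_e$ has not moved, send its agents $h_1,r_1,h_2,r_2,\dots$ to their targets in this order.
- If $e$ is the leftmost pending leg of its variable and $p_e$ has moved, advance the variable's agent just past $t(q_e)$.

Suppose that pending legs remain. Then the leftmost pending leg of any variable has a pending predecessor. In particular, the leftmost pending leg overall is the first leg of a clause whose last leg is also pending. Among the clauses whose first and last legs are pending, choose one of shortest span.

This clause is satisfied, so it has a middle leg whose variable is true. Let $e$ be the leftmost pending leg to the right of this middle leg. It is the leftmost pending leg of its variable, so its predecessor is pending. Hence $e$ is not the last leg of the chosen clause.

By planarity, the whole clause of $e$ lies between the middle and last legs of the chosen clause. By the choice of $e$, its predecessor is not to its left. So the first and last legs of the clause of $e$ are pending, and this clause has a shorter span. This is a contradiction.

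Therefore no leg stays pending, all wires move, and the variable agents can finish. ∎

**Theorem 4.** *Deciding whether a plan of cost $d^*$ exists is NP-hard for 1-clustered instances on obstacle-free square grids, even if $|\Delta y|\le1$ for all agents. For every fixed $\varepsilon<1$, the instances of the reduction keep their answer under $\varepsilon$-thinning with probability $1-o(1)$.*

*Proof.* Let $\nu$ be the number of agents in Lemma 5. Replace an agent going from $(x,y)$ to $(x',y')$ by $\nu$ copies. For $0\le i<\nu$, copy $i$ goes from $(2\nu x+2i,\,y)$ to $(2\nu x'+2i,\,y')$. Enlarge the grid to a square. The starts lie in distinct even columns, and so do the targets, so the instance is 1-clustered.

If the formula is satisfiable, the copies follow the plan of Lemma 5 in formation. This plan remains valid after any deletions.

Suppose the formula is unsatisfiable. With probability at least $1-\nu\varepsilon^\nu$, some copy of every agent survives. Choosing one copy of each preserves the rows of all terminals and their left-to-right order. The first half of the proof of Lemma 5 uses nothing else, so no plan without detours exists. ∎

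## 7 Conclusion

On wide grids with scattered vacancies, all loose agents can take shortest paths in the parallel model, at densities arbitrarily close to 1. If agents need not be loose, deciding whether all can do so is NP-hard in the same settings.

### 7.1 Implications of the results

Overlapping paths, opposing traffic, and paths through many terminals are all unrestricted in Corollary 1. They therefore do not cause hardness by themselves. What separates Corollary 1 from Theorem 4 is whether an agent can make progress along both axes near its terminals. An agent with this freedom can give way without making a detour.

The results also separate parallel from sequential motion, to which the hardness proof of [9] applies equally. A random instance contains, in expectation, $\Omega(n)$ disjoint copies of the $2\times2$ configuration from Section 2. Its expected excess over $d^*$ is thus $\Omega(n)$ for sequential motion. With rotations, the excess is $\Theta(\sqrt n)$ w.h.p.

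### 7.2 Future work

Our constants are far too large for practical use, and our plans make no attempt to be fast. Theorem 3 determines the order of the excess, but we do not know how to compute the exact optimum of a random instance in polynomial time.

We also do not know whether the assumption on vacancies is necessary. Is there an absolute constant $K$ such that every instance of $K$-loose agents on an obstacle-free grid has cost $d^*$, even at full occupancy? Finally, one may ask for a continuous analogue for labeled discs, where constant-factor guarantees are known under separation assumptions [2].
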